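# Bayesian Scheduling with a Common Unknown Parameter is PSPACE-Hard to Approximate within $n^{1-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the non-preemptive scheduling of $n$ jobs on a single machine to minimize the expected total completion time. The processing times are independent given a common unknown parameter, which takes one of $K$ values according to a known prior. The policy that always starts a job with shortest expected processing time (SEPT) is within a factor $\min\{n,K\}$ of optimal, and the factor $K$ is tight.

Our main result is that, for every $\varepsilon>0$, approximating the optimal value within a factor $\max\{n,K\}^{1-\varepsilon}$ is PSPACE-hard. This holds when every processing time takes at most two values given the parameter. It also holds for exponential processing times when the prior on the rates is a mixture of $K$ product distributions. For discrete distributions we show in addition that, unless $\mathrm{PSPACE}=\mathrm{MA}$, policies computed by polynomial-size circuits cannot attain this factor, however much time is spent on finding them. Under this assumption, SEPT has the best possible exponent among all such policies.

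## 1 Introduction

In Bayesian scheduling, a completed job also tells the scheduler something about the jobs that remain. Optimal policies exploit this, but they are defined by recursions that are difficult to evaluate. Marbán, Rutten, and Vredeveld [16] therefore asked how much is lost by the myopic policy SEPT, and answered the question for a model with two job classes. In this paper, we take up the question for arbitrarily many different jobs that depend on one unknown parameter. We also address the question behind it: is there any usable policy with a substantially better guarantee? Under standard complexity assumptions, there is none.

**Problem definition.** There are $n$ jobs, all available at time zero, to be processed without preemption on one machine. An unknown parameter $\vartheta$ is drawn from a set $\Theta$ of $K$ values according to a known prior $\pi$. Given $\vartheta=\theta$, the processing times $X_1,\dots,X_n$ are independent, with known distributions and finite means $\mu_j(\theta)$. The scheduler observes $X_j$ when job $j$ completes.

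A policy $\Pi$ chooses the next job from the past observations, possibly at random. Its expected total completion time is denoted by $\mathbb E[\Pi]$, and OPT is an optimal policy. SEPT always starts a job whose expected processing time, conditional on all observations so far, is smallest. We write $\nu=\max\{n,K\}$.

For the complexity results, all data are rational and we use two kinds of instances.

- In a *discrete* instance, the distribution of each $X_j$ under each $\theta$ has finite support and is listed explicitly.
- In an *exponential* instance, given $\theta$, each job independently draws a mean $Y_j$ from a listed finite distribution, and $X_j$ is exponential with mean $Y_j$. The prior on the rates is thus a mixture of $K$ product distributions.

A family of policies, one for each discrete instance, is *compact* if the next job is computed from the observations and from random bits by a Boolean circuit of size polynomial in the instance. The time needed to find the circuit is not restricted. Priority lists, index rules with tables of polynomial size, and SEPT are all compact.

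**Related work.** For $K=1$, SEPT is optimal by a result of Rothkopf [23]. Scheduling with a common unknown parameter goes back to Gittins and Glazebrook [11], who allow preemption. With preemption, round robin is within a factor 2 of optimal for every realization [21]. For classes of exponential jobs with independent gamma priors, Hamada and Glazebrook [14] show that an index policy is optimal.

For one unknown class and a single job of a known class, SEPT is within a factor $5/4$ of optimal and is asymptotically optimal [16]. For two unknown classes, its tight guarantee is 2 [17]. Merlis et al. [19] give regret bounds for learning the means of job classes without a prior. In all of these class models, a job carries information about its own class only.

Few hardness results are known for adaptive scheduling policies. Papadimitriou [22] proves PSPACE-hardness for a makespan problem with alternative precedence constraints. Moseley, Pruhs, Uetz, and Zhou [20] prove that computing the minimum expected total completion time of independent jobs on parallel machines is #P-hard. Both results concern exact optimization. Condon, Feigenbaum, Lund, and Shor [7] show that several stochastic games are PSPACE-hard to approximate. We are not aware of an inapproximability result for Bayesian scheduling on one machine.

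The closest deterministic problems are scheduling with AND/OR precedence constraints [9, 12] and finding a smallest satisfying assignment of a monotone circuit [1, 6]. The latter is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ [8], and within polynomial factors it is hard under an average-case conjecture [5]. These problems belong to NP, so their optimal solutions have short descriptions. No bound for them, however strong, can show that good policies are too large to write down.

**Our contribution.** We first show that SEPT has performance guarantee $\min\{n,K\}$ (Theorem 1). The main result is that a factor $\nu^{1-\varepsilon}$ is PSPACE-hard to achieve, for discrete and for exponential instances (Theorem 2). For discrete instances, the exact optimum can be computed in polynomial space. So, as long as $K$ is part of the input, every factor between 1 and $\nu^{1-\varepsilon}$ has the same complexity. The construction also rules out compact policies with guarantee $\nu^{1-\varepsilon}$, unless $\mathrm{PSPACE}=\mathrm{MA}$ (Theorem 3). Here MA is the class of languages with short proofs that can be checked in randomized polynomial time. The equality would collapse PSPACE to the second level of the polynomial hierarchy.

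The main obstacle is that scheduling has no irrevocable moves. In a game against nature, choosing one move excludes the others. Here every job stays available until it is processed. A policy can try many moves, look at nature's replies, and combine the pieces that suit it. We overcome this by using the randomness of the processing times as a random oracle, which ties each reply of nature to the whole history that precedes it.

Several ingredients come from elsewhere. Deriving replies from the history is the idea of Fiat and Shamir [10], and our analysis of repeated attempts follows [3, 4]. Umans [25] encoded witnesses by neighborhoods in an expanding graph. Marx [18] used separating hash functions inside monotone circuits. Extending a short list of candidates bit by bit is familiar from learning theory [15], and composing a circuit with itself to enlarge a gap appears in [1].

Section 2 contains the dynamic program and some preliminaries, and Section 3 the guarantee for SEPT. In Section 4, we construct a hard game without irrevocable moves. In Section 5, we turn it into a scheduling instance.

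## 2 Dynamic programming formulation

In this section, we express the objective in terms of ranks and relate the two kinds of instances.

Idle time reveals nothing, so we consider only policies without idle time. The *rank* $r_j$ of job $j$ is the number of uncompleted jobs, including $j$, at the moment $j$ starts. Then $\sum_j C_j=\sum_j r_jX_j$. Given $\vartheta$, the rank $r_j$ is independent of $X_j$. Hence,

$$\mathbb E[\Pi]=\mathbb E\Big[\sum_j r_j\,\mu_j(\vartheta)\Big]. \tag{1}$$

For a discrete instance, a state consists of the set $J$ of uncompleted jobs and a vector $\lambda$. The entry $\lambda(\theta)$ is $\pi(\theta)$ times the probability of the past observations under $\theta$. Put $\lambda^{j,x}(\theta)=\lambda(\theta)\Pr[X_j=x\mid\vartheta=\theta]$. Then $\mathbb E[\mathrm{OPT}]=F(\{1,\dots,n\},\pi)$, where $F(\emptyset,\lambda)=0$ and

$$F(J,\lambda)=\min_{j\in J}\Big\{|J|\sum_\theta\lambda(\theta)\mu_j(\theta)+\sum_xF(J\setminus\{j\},\lambda^{j,x})\Big\}.$$

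This recursion has depth $n$, and all numbers in it have polynomially many bits. A depth-first evaluation therefore computes $\mathbb E[\mathrm{OPT}]$ in polynomial space.

The following lemma allows us to work with discrete instances only.

**Lemma 1.** *Let $I$ be a discrete instance with $n\ge2$ and processing times in $\{1,n^6,n^{12}\}$. Let $I'$ be the exponential instance whose means $Y_j$ are distributed as the processing times of $I$. Then*

$$\mathbb E[\mathrm{OPT}(I)]\le\mathbb E[\mathrm{OPT}(I')]\le\mathbb E[\mathrm{OPT}(I)]+2n^{12}.$$

*Proof.* The two instances have the same means $\mu_j(\theta)$. A policy for $I$ can imitate any policy for $I'$ by multiplying each observation by an independent exponential variable of mean 1. By (1), the two policies have the same cost. This gives the first inequality.

In $I'$, guess $Y_j$ by comparing $X_j$ with the thresholds $n^3$ and $n^9$. A guess is wrong with probability at most $n^{-3}+e^{-n^3}\le2n^{-3}$. Run an optimal policy for $I$ on the guesses, continuing arbitrarily after an impossible history. With probability at least $1-2n^{-2}$, all guesses are right. The sum in (1) never exceeds $n^2\cdot n^{12}$, which gives the second inequality. □

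## 3 Performance guarantee for SEPT

In this section, we determine the guarantee of SEPT in terms of $K$. The conditional distributions may be arbitrary. For a set of jobs $J$ and a nonnegative vector $a$, let

$$f_J(a)=\min_r\sum_{j\in J}r_ja_j,$$

where $r$ ranges over the bijections from $J$ to $\{1,\dots,|J|\}$. This function is concave in $a$. We omit $J$ when it contains all jobs, and we write $\bar\mu=\sum_\theta\pi(\theta)\mu(\theta)$.

**Lemma 2.** $\mathbb E[\mathrm{SEPT}]\le f(\bar\mu)$.

*Proof.* Suppose that the jobs in $J$ remain and have conditional means $a$. We show by induction on $|J|$ that SEPT incurs a further expected cost of at most $f_J(a)$.

SEPT starts a job $j$ with smallest $a_j$, so $f_J(a)=|J|a_j+f_{J\setminus\{j\}}(a)$. The conditional means $a'$ after observing $X_j$ satisfy $\mathbb E[a']=a$. By induction and Jensen's inequality, the cost is at most

$$|J|a_j+\mathbb E[f_{J\setminus\{j\}}(a')]\le|J|a_j+f_{J\setminus\{j\}}(a)=f_J(a).\qquad\square$$

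**Theorem 1.** $\mathbb E[\mathrm{SEPT}]\le\min\{n,K\}\cdot\mathbb E[\mathrm{OPT}]$.

*Proof.* All ranks lie between 1 and $n$, so the factor $n$ follows from (1).

For each $\theta$, let $r^\theta$ attain $f(\mu(\theta))$. By (1), $\mathbb E[\mathrm{OPT}]\ge\sum_\theta\pi(\theta)f(\mu(\theta))$. Assign ranks $r_j=1,2,\dots,n$ in nondecreasing order of $\min_\theta r_j^\theta$. At most $Kt$ jobs have $\min_\theta r_j^\theta\le t$, so $r_j\le Kr_j^\theta$ for all $j$ and $\theta$. By Lemma 2,

$$\mathbb E[\mathrm{SEPT}]\le\sum_\theta\pi(\theta)\sum_jr_j\mu_j(\theta)\le K\sum_\theta\pi(\theta)f(\mu(\theta))\le K\,\mathbb E[\mathrm{OPT}].\qquad\square$$

The factor $K$ is tight. Take the uniform prior on $\{1,\dots,K\}$ and $K$ groups of $g$ jobs. If $\vartheta=\theta$, each job of group $\theta$ has length $1/p$ with probability $p$ and length 0 otherwise, and the other groups have length 0. One extra job has length $2/K+p\vartheta$.

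While only zeros are observed, the conditional mean of every group job lies between $(1-p)^g/K$ and $(1-p)^{-g}/K$. For small $p$, SEPT therefore postpones the extra job and has cost at least $(1-p)^{2g}Kg^2/2$. Processing the extra job first reveals $\vartheta$, and leads to a cost of at most $(Kg+1)(2/K+pK)+g(g+1)/2$. The ratio of these bounds tends to $K$ when $p\to0$ and then $g\to\infty$.

## 4 Activation games

In this section, we construct a game that is hard although all moves stay available until they are used.

An *activation game* consists of nodes $v$ with positive integer prices $c_v$, a distinguished node called the *root*, and rules of two types.

- A *plain rule* has at most two premises and one conclusion.
- A *coin rule* has one premise and two conclusions $v_0,v_1$, which are conclusions of no other rule.

Premises and conclusions are nodes, and no node is both in the same rule.

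Initially no node is active. The player repeatedly uses a rule that has not been used before. Any inactive premises of this rule become active. They are called *seeds*, and the player pays their prices. For a plain rule, the conclusion then becomes active. For a coin rule, a fair bit $b$ is drawn and shown to the player, and $v_b$ becomes active. The player *wins* if the root becomes active while the total payment is less than the price of the root.

### 4.1 Two known results

A *proof game* has $D$ steps. In step $d$, a prover chooses one bit, after which nature appends $B_d$ uniformly random bits. Here $B_d\in\{0,B\}$ for some $B\ge1$, and $q$ denotes the number of steps with $B_d=B$. A Boolean circuit $\varphi$ accepts or rejects the complete transcript. The game has *size* $N$ if $N$ bounds both the length of the transcript and the size of $\varphi$.

For a partial transcript $x$, let $\mathrm{val}(x)$ be the largest acceptance probability that the prover can achieve from $x$. The *value* of the game is the value of the empty transcript.

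**Lemma 3.** *Let $A\in\mathrm{PSPACE}$. A polynomial-time algorithm maps each string $\xi$ of length $\ell$ to a proof game of size $N\ge\ell$. Its value is 1 if $\xi\in A$, and less than $2^{-\ell q}$ otherwise.*

*Proof.* By Shamir's theorem [24], see also [2, Chapter 8], $A$ has a public-coin interactive proof with polynomially many rounds, perfect completeness, and soundness error at most $1/2$. Let $q$ be its number of rounds. Run $\ell q+1$ copies in parallel and accept if all of them accept.

By backward induction, the value of a position is the product of its values in the copies, since both maximizing over the messages and averaging over independent replies factorize. The number of replies is still $q$. Finally, let the prover send each message one bit per step, with empty replies in between. □

The second result is the expander construction of Guruswami, Umans, and Vadhan [13]. For fixed $\delta>0$ and any $2\le L\le2^N$, they give an explicit bipartite graph with $2^N$ left vertices, left degree $\Delta=O((N\log L)^{1+1/\delta})$, and at most $\Delta^2L^{1+\delta}$ right vertices. In this graph, every set $S$ of at most $L$ left vertices has at least $\Delta|S|/2$ neighbors. Duplicating the right side if necessary, we obtain the following form, in which $[M]=\{1,\dots,M\}$.

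**Lemma 4** ([13])**.** *For every $\delta>0$ there is an integer $\kappa$ with the following property. For $N\ge2$ and $2\le L\le2^N$, there are an integer $M\le N^\kappa L^{1+\delta}$ and a map $\Gamma$ from $\{0,1\}^N$ to the nonempty subsets of $[M]$ such that*

1. *$|\Gamma(x)|\le N^\kappa$, and $\Gamma(x)$ is computable in time polynomial in $N$;*
2. *for any $L$ distinct strings $x$, the union of the sets $\Gamma(x)$ has at least $L$ elements.*

### 4.2 A circuit that follows all paid transcripts

Fix a proof game of size $N$, and let $L$, $M$ and $\Gamma$ be as in Lemma 4. We pad partial transcripts with zeros to length $N$. This identifies distinct transcripts of the same length with distinct strings.

An *entry* is a pair $(d,z)\in[D]\times[M]$. Each entry $e$ holds a string $\beta(e)\in\{0,1\}^B$. Let $O$ be a set of entries, which we call *open*. A transcript $x$ that ends with the prover's bit of step $d$ is *paid* if $(d,z)\in O$ for all $z\in\Gamma(x)$. Its *reply* $\rho_d(x)$ is empty if $B_d=0$, and otherwise it is the bitwise sum modulo 2,

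$$\rho_d(x)=\bigoplus_{z\in\Gamma(x)}\beta(d,z).$$

Let $T_0$ consist of the empty transcript, and let

$$T_d=\{\,x\,a\,\rho_d(xa)\;:\;x\in T_{d-1},\ a\in\{0,1\},\ xa\text{ is paid}\,\}.$$

By Lemma 4,

$$\text{if }|O|<L,\text{ then each step has fewer than }L\text{ paid transcripts, and so }|T_d|<L. \tag{2}$$

We will test for an accepted transcript in $T_D$ by a *monotone* circuit, that is, one with constants and with AND and OR gates of fan-in two. Its inputs are the variables $y(e,t,b)$, for all entries $e$, positions $t\in[B]$ and bits $b$. We set $y(e,t,b)=1$ exactly if $e\in O$ and $\beta(e)_t=b$.

The *code* of $x\in\{0,1\}^N$ is the vector $\langle x\rangle\in\{0,1\}^{2N}$ with $\langle x\rangle_{i,b}=1$ exactly if $x_i=b$. By De Morgan's laws, a Boolean circuit for a map $g$ yields a monotone circuit of proportional size that sends $\langle x\rangle$ to $\langle g(x)\rangle$. Calling its input $u$, we can take the AND of each output with $u_{1,0}\vee u_{1,1}$, so that it also sends $0$ to $0$.

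Next, we represent sets of strings. Let $P$ be the set of the first $NL^2$ primes, and read strings as integers. For $T\subseteq\{0,1\}^N$, $p\in P$ and $0\le s<p$, let $W_T(p,s)$ be the coordinatewise OR of the codes $\langle x\rangle$ with $x\in T$ and $x\equiv s\pmod p$. An empty OR is $0$.

**Lemma 5.** *Let $|T|\le L$, and let $\Phi:\{0,1\}^{2N}\to\{0,1\}$ be monotone with $\Phi(0)=0$. Then*

$$\bigvee_{x\in T}\Phi(\langle x\rangle)=\bigwedge_{p\in P}\ \bigvee_{s=0}^{p-1}\Phi(W_T(p,s)).$$

*Proof.* Suppose $\Phi(\langle x\rangle)=1$ for some $x\in T$. For every $p$ we have $W_T(p,x\bmod p)\ge\langle x\rangle$, so the right side is 1.

Conversely, $T$ has fewer than $L^2$ pairs, and the difference of each pair has fewer than $N$ prime divisors. Hence, for some $p\in P$, the elements of $T$ have distinct residues. For this $p$, each $W_T(p,s)$ is either $0$ or the code of an element of $T$. So if the right side is 1, then so is the left side. □

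**Lemma 6.** *In time polynomial in $N$ and $L$, one can construct a monotone circuit with the following property. For all $\beta$ and all $O$ with $|O|<L$, its output is 1 if and only if $T_D$ contains an accepted transcript.*

*Proof.* First, for each step $d$ and bit $a$, we build a monotone circuit $S_{d,a}$ that reads $u\in\{0,1\}^{2N}$ and the variables $y$. If $u=\langle x\rangle$ for a transcript $x$ of the first $d-1$ steps and $xa$ is paid, it returns $\langle x\,a\,\rho_d(xa)\rangle$. If $xa$ is not paid, or if $u=0$, it returns $0$.

Let $\chi_z$ be the bit that indicates whether $z\in\Gamma(xa)$. From $\langle x\rangle$ we compute its code $(\chi_z^0,\chi_z^1)$ for every $z\in[M]$. If $xa$ is paid, then

$$\big(\chi_z^0\vee y((d,z),t,0),\ \ \chi_z^1\wedge y((d,z),t,1)\big)$$

is the code of the bit $\chi_z\cdot\beta(d,z)_t$. From these codes and $\langle x\rangle$, we compute $\langle x\,a\,\rho_d(xa)\rangle$. We then take the AND of each output with

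$$(u_{1,0}\vee u_{1,1})\wedge\bigwedge_{z\in[M]}\big(\chi_z^0\vee y((d,z),1,0)\vee y((d,z),1,1)\big).$$

This expression is $0$ for $u=0$. For $u=\langle x\rangle$, it is 1 exactly if $xa$ is paid. Thus $S_{d,a}$ behaves as required.

Next, we compute all vectors $W_{T_d}(p,s)$, for $d=0,1,\dots,D$ in turn. For $d=0$, they are constants. Let $R_{p,s}$ be a monotone circuit that leaves $\langle x\rangle$ unchanged if $x\equiv s\pmod p$, sends all other codes to $0$, and sends $0$ to $0$. Then

$$W_{T_d}(p,s)=\bigvee_{x\in T_{d-1}}\ \bigvee_{a\in\{0,1\}}R_{p,s}\big(S_{d,a}(\langle x\rangle)\big).$$

By (2), Lemma 5 applies to each of the $2N$ coordinates of this expression. It gives a monotone circuit that computes $W_{T_d}(p,s)$ from $y$ and the vectors $W_{T_{d-1}}(\cdot,\cdot)$. A last application of Lemma 5, to $T_D$ and a monotone version of $\varphi$, gives the output.

The number of pairs $(p,s)$, the number $M$, and the sizes of $S_{d,a}$ and $R_{p,s}$ are all polynomial in $N$ and $L$. So is the size of the whole circuit. □

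We turn this circuit into a part of an activation game, called a *block*. The block has a node for each of its $V=DM$ entries. Its *own nodes* are the variables $y(e,t,b)$ and the gates. We may assume that the output is a gate that feeds no other gate. The rules are as follows.

- For each entry $e$ and each $t\in[B]$, there is a coin rule with premise $e$ and conclusions $y(e,t,0)$ and $y(e,t,1)$.
- An AND gate is the conclusion of one plain rule, whose premises are its inputs.
- An OR gate is the conclusion of two plain rules, one for each input.
- A constant 1 is the conclusion of a plain rule without premises. A constant 0 is the conclusion of no rule.

We regard all coins as drawn in advance, with $\beta(e)_t$ the bit of the coin rule for $e$ and $t$. The open entries are the active ones.

**Lemma 7.** *Suppose the proof game has value 1, and let $h=N^{\kappa+1}<L$. By activating at most $h$ adaptively chosen entries, the player can always activate the output of the block without making an own node a seed.*

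*Proof.* The player maintains a transcript $x\in T_{d-1}$ with $\mathrm{val}(x)=1$. In step $d$, the player chooses a bit $a$ with $\mathrm{val}(xa)=1$, activates the entries $(d,z)$ for $z\in\Gamma(xa)$, and uses all their coin rules. Every reply keeps the value equal to 1, so $x\,a\,\rho_d(xa)\in T_d$ has value 1.

After $D\le N$ steps, at most $h$ entries are active and $T_D$ contains an accepted transcript. By Lemma 6, the output of the circuit is 1. The player now activates the gates of value 1 in topological order. □

The next lemma shows that trying many transcripts does not help.

**Lemma 8.** *Suppose the proof game has value less than $2^{-\ell q}$, and the block is part of a larger activation game. For every strategy, the following holds with probability at least $1-DL2^{-\ell}$. Whenever the output of the block is active, some own node is a seed or at least $L$ entries are active.*

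*Proof.* Let $x$ be a transcript that ends with the prover's bit of a step $d$ with $B_d=B$. Call $x$ *lucky* if

$$\mathrm{val}(x\,\rho_d(x))>2^\ell\,\mathrm{val}(x).$$

Since $\mathrm{val}(x)$ is the average of $\mathrm{val}(x\rho)$ over all replies $\rho$, Markov's inequality shows that this inequality holds for at most a fraction $2^{-\ell}$ of the replies.

Consider the first $L-1$ entries of the block that become active, in order. When such an entry $e=(d,z)$ becomes active, condition on the play so far and on the full strings $\beta(e')$ of the earlier entries. No coin of $e$ has been shown yet, so $\beta(e)$ is still uniform.

The set of transcripts that become paid at this moment is determined by the conditioning. For each such transcript $x$ we have $z\in\Gamma(x)$, and all other terms of $\rho_d(x)$ are fixed. So if $B_d=B$, then $\rho_d(x)$ is uniform and $x$ is lucky with conditional probability at most $2^{-\ell}$. By (2), at most $DL$ transcripts become paid during these activations. The expected number of lucky ones among them is therefore at most $DL2^{-\ell}$.

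Suppose that none of them is lucky, and consider a moment at which fewer than $L$ entries are active and no own node is a seed. Along a transcript in $T_D$, a bit of the prover does not increase the value, and each of the $q$ nonempty replies multiplies it by at most $2^\ell$. The final value is thus less than 1, so the transcript is rejected. By Lemma 6, the output of the circuit is 0.

Since no own node is a seed, induction over the circuit shows that every active own node has value 1. Hence the output is not active. □

### 4.3 A tree of blocks

A single block is much larger than the gap between $h$ and $L$. We remove this loss by arranging blocks in a tree.

**Proposition 1.** *Let $0<\delta<1$ and $A\in\mathrm{PSPACE}$. A polynomial-time algorithm maps each sufficiently long string $\xi$ to an activation game with the following properties. Here $\Lambda$ is the price of the root and $Z$ is the total price of all nodes.*

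(a) *$\Lambda\ge|\xi|$ is polynomially bounded in $|\xi|$, and $Z\le\Lambda^{1+4\delta}$. There are at most $2Z$ rules. Each node is a premise of at most $\Lambda^{2\delta}$ rules. The root is neither a premise of any rule nor a conclusion of a coin rule.*

(b) *If $\xi\in A$, some strategy always activates the root with at most $\Lambda^\delta$ seeds. Each of these seeds has price 1 and is a conclusion of no rule.*

(c) *If $\xi\notin A$, every strategy wins with probability at most $1/4$.*

*Proof.* Take the proof game of Lemma 3, with $\ell=|\xi|$, and the constant $\kappa$ of Lemma 4. Put $L=N^{\lceil(\kappa+1)/\delta\rceil}$. For long $\xi$ we have $L\le2^N$, and

$$h\le L^\delta<L,\qquad L\le M\le V\le L^{1+2\delta}.$$

Let $G$ be the number of own nodes of a block. By Lemma 6, $G\le L^\gamma$ for a constant $\gamma$ that depends only on $\delta$. Put $k=\lceil\gamma/\delta\rceil$ and $\Lambda=L^k$, so that $G\le\Lambda^\delta$.

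Arrange copies of the block, with independent coins, in a complete $V$-ary tree with $k$ levels. The entries of a block at height $j>1$ are identified with the outputs of its $V$ children. The entries of the blocks at height 1 are called *leaves* and have price 1. The own nodes of a block at height $j$ have price $L^j$. The root is the output of the block at height $k$.

For long $\xi$,

$$Z=V^k+\sum_{j=1}^kV^{k-j}GL^j\le(1+kG)V^k\le\Lambda^{1+4\delta}.$$

Each node is a conclusion of at most two rules, so there are at most $2Z$ rules. Each node is a premise of at most $2G\le\Lambda^{2\delta}$ rules. The remaining claims of (a) are immediate.

For (b), apply Lemma 7 recursively. To activate an entry of a block at height $j>1$, activate the output of the corresponding child. A leaf becomes a seed when its first coin rule is used. The only seeds are leaves, and there are at most $h^k\le\Lambda^\delta$ of them.

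For (c), note that the number of blocks, $D$ and $L$ are all polynomial in $\ell$. For long $\xi$, the conclusion of Lemma 8 therefore holds for all blocks simultaneously with probability at least $3/4$. In that case, we claim that whenever the output of a block at height $j$ is active, the seeds in its subtree have total price at least $L^j$.

This is clear if an own node of the block is a seed. Otherwise, at least $L$ entries are active. If $j=1$, each of them is a seed of price 1. If $j>1$, each of them accounts by induction for seeds of total price at least $L^{j-1}$, and these lie in disjoint subtrees. The claim follows, and for $j=k$ it says that the player does not win. □

## 5 Asymptotic optimality of SEPT among efficient policies

In this section, we turn the activation game of Proposition 1 into a discrete scheduling instance. Nodes become values of the parameter and rules become jobs. Deriving a node from a rule corresponds to ruling out that value. Paying for a seed corresponds to starting a job that may still turn out to be long.

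The set $\Theta$ consists of the nodes, $2Z$ *filler values*, and a value $0$. The filler values and the value $0$ get price 1. The prior is

$$\pi(\theta)=\frac{c_\theta}{3Z+1}.$$

We number the values $0,\dots,K-1$. Every processing time is *short*, *medium* or *long*, meaning $1$, $n^6$ or $H=n^{12}$. There are four types of jobs.

- The job of a **plain rule** is long if $\vartheta$ is a premise, medium if $\vartheta$ is the conclusion, and short otherwise.
- The job of a **coin rule** with conclusions $v_0,v_1$ is long if $\vartheta$ is the premise, medium if $\vartheta=v_0$, and short if $\vartheta=v_1$. Otherwise it is short or medium, each with probability $1/2$. We read short as the bit 0 and medium as the bit 1. Thus the bit $b$, which activates $v_b$, cannot occur when $\vartheta=v_b$.
- Each filler value $u$ has a **filler job**, which is long if $\vartheta=u$ and short otherwise.
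- There are $\lceil\log_2K\rceil$ **decoding jobs**. They are all long if $\vartheta$ is the root. Otherwise the $i$-th one is medium if the $i$-th binary digit of $\vartheta$ is 1, and short if it is 0.

For long $\xi$, we have $K\le3Z+1$ and $n\le4Z+\lceil\log_2K\rceil$, so

$$\nu\le5Z\le5\Lambda^{1+4\delta}. \tag{3}$$

In particular, the instance can be written down in polynomial time. Under each value of $\vartheta$, at most $\Lambda^{2\delta}$ jobs are long.

When $\vartheta=0$, the coin jobs show fair bits and all other jobs are short. The order in which a policy $\Pi$ then processes the rule jobs is a strategy for the activation game. Let $w(\Pi)$ be the probability that this strategy wins.

**Lemma 9.** *Every policy $\Pi$ satisfies $\mathbb E[\Pi]\ge\frac14\,(1-w(\Pi))\,\Lambda H$.*

*Proof.* Consider a run of $\Pi$ with $\vartheta=0$. We let jobs *charge* values, each at its price. A rule job charges the seeds that it creates. A filler job charges its filler value. The first decoding job charges the root if the root is inactive at that moment.

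The *opening* of the run is the shortest initial sequence of jobs that ends with a decoding job or whose charges total at least $\Lambda$. Suppose the charges in the opening total less than $\Lambda$. Then it ends with a decoding job that does not charge the root. So the root is already active, and the player has won. Let $p_v$ be the probability that $v$ is charged in the opening. No value is charged twice in the opening, so

$$\sum_vc_v\,p_v\ge(1-w(\Pi))\,\Lambda. \tag{4}$$

Fix $v$, and consider a history up to the start of a job $j$ that charges $v$ in the opening. Job $j$ is long if $\vartheta=v$. Fewer than $\Lambda\le Z$ of the $2Z$ filler jobs precede it, so its rank is at least $Z$.

None of the jobs before $j$ is a decoding job, a filler job of $v$, a rule job with premise $v$, or a plain rule job with conclusion $v$. If one of them is a coin job with $v$ among its conclusions, then it showed the bit that does not activate $v$. That bit has probability 1 when $\vartheta=v$. All other jobs before $j$ have the same distribution under $\vartheta=v$ as under $\vartheta=0$.

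The history is therefore at least as likely under $\vartheta=v$ as under $\vartheta=0$. Hence, given $\vartheta=v$, a long job has rank at least $Z$ with probability at least $p_v$. By (1) and (4),

$$\mathbb E[\Pi]\ge\sum_v\frac{c_v}{3Z+1}\,p_v\,ZH\ge\frac14\,(1-w(\Pi))\,\Lambda H.\qquad\square$$

**Lemma 10.** *If $\xi\in A$, then $\mathbb E[\mathrm{OPT}]\le6\Lambda^{4\delta}H$.*

*Proof.* We describe a policy with three phases.

In the first phase, it processes rule jobs according to the strategy of Proposition 1(b), until the root is active. If an observation is impossible under $\vartheta=0$, the phase stops at once. In that case $\vartheta$ is one of the at most three nodes of the last rule. These nodes are the *candidates*, and the second phase is skipped.

Otherwise, a plain rule with the root as conclusion was processed and was short, so $\vartheta$ is not the root. In the second phase, the policy processes the decoding jobs. None of them is long, and together they reveal $\vartheta$, which becomes the only candidate.

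In the third phase, the policy processes the remaining jobs, putting last those that are long for some candidate.

We bound the terms of (1). The jobs that are not long contribute at most $n^2\cdot n^6\le H$. The third phase contains at most $\Lambda^{2\delta}$ long jobs, each of rank at most $3\Lambda^{2\delta}$. They contribute at most $3\Lambda^{4\delta}H$.

It remains to consider a long job in the first phase. There is at most one, as it stops the phase. Let $\vartheta=v$, so that $v$ is a premise of this job. The node $v$ cannot have been activated earlier as a conclusion. Indeed, a plain rule with conclusion $v$ would have stopped the phase, and a coin job cannot show the bit that activates $v$.

So $v$ is a seed of the strategy. By Proposition 1(b), it has price 1 and is a conclusion of no rule. Until the first job with premise $v$, the first phase thus has the same distribution under $\vartheta=v$ as under $\vartheta=0$. Given $\vartheta=v$, the probability of a long job in the first phase is therefore the probability that the strategy makes $v$ a seed. Summed over $v$, these probabilities total at most $\Lambda^\delta$. By (3), the long jobs of the first phase contribute at most

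$$\frac{\Lambda^\delta}{3Z+1}\,nH\le2\Lambda^\delta H.$$

Adding the three bounds proves the lemma. □

With these lemmas, we can prove the main result.

**Theorem 2.** *For every $\varepsilon>0$, it is PSPACE-hard to approximate $\mathbb E[\mathrm{OPT}]$ within a factor $\max\{n,K\}^{1-\varepsilon}$. This holds*

1. *for discrete instances with processing times in $\{1,n^6,n^{12}\}$, in which each job has at most two possible lengths given the parameter;*
2. *for exponential instances in which the means $Y_j$ obey the same restrictions.*

*Proof.* Assume $\varepsilon<1$, put $\delta=\varepsilon/9$, and let $A$ be PSPACE-complete. Strings $\xi$ of bounded length can be decided directly. For longer ones, construct the discrete instance above, or its exponential counterpart from Lemma 1.

If $\xi\notin A$, then Proposition 1(c), Lemma 9 and Lemma 1 give, for both instances,

$$\mathbb E[\mathrm{OPT}]\ge\frac3{16}\,\Lambda H.$$

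If $\xi\in A$, then Lemmas 10 and 1 give $\mathbb E[\mathrm{OPT}]\le8\Lambda^{4\delta}H$ for both instances. Since $(1+4\delta)(1-9\delta)\le1-5\delta$, it follows from (3) that, for long $\xi$,

$$\nu^{1-\varepsilon}\,\mathbb E[\mathrm{OPT}]\le40\,\Lambda^{1-\delta}H\le\frac1{16}\,\Lambda H. \tag{5}$$

Comparing a number between $\mathbb E[\mathrm{OPT}]$ and $\nu^{1-\varepsilon}\mathbb E[\mathrm{OPT}]$ with $\Lambda H/8$ therefore decides whether $\xi\in A$. □

The same instances show that the difficulty lies in executing a good policy, and not only in finding one.

**Theorem 3.** *Suppose that, for some $\varepsilon>0$, there is a compact family of policies for discrete instances with*

$$\mathbb E[\Pi]\le\max\{n,K\}^{1-\varepsilon}\,\mathbb E[\mathrm{OPT}].$$

*Then $\mathrm{PSPACE}=\mathrm{MA}$. If the circuits can also be constructed in polynomial time, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

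*Proof.* Take $A$ and the discrete instance from the proof of Theorem 2. A proof of $\xi\in A$ consists of a circuit of the assumed polynomial size. The verifier treats it as a policy $\Pi$, replacing any invalid output by the first uncompleted job. It simulates one run with $\vartheta=0$, which requires only fair coins, and accepts if the induced play is won. The acceptance probability is $w(\Pi)$.

If $\xi\notin A$, then $w(\Pi)\le1/4$ for every circuit, by Proposition 1(c). If $\xi\in A$, then by (5) the assumed policy has $\mathbb E[\Pi]\le\Lambda H/16$, and Lemma 9 gives $w(\Pi)\ge3/4$. Hence $A\in\mathrm{MA}$. If the verifier can construct the circuit itself, then $A\in\mathrm{BPP}$. Both classes are contained in PSPACE. □

**Corollary 1.** *On discrete instances, SEPT is compact and has performance guarantee $\min\{n,K\}$. Unless $\mathrm{PSPACE}=\mathrm{MA}$, no compact family of policies has guarantee $n^{1-\varepsilon}$ or $K^{1-\varepsilon}$ for any $\varepsilon>0$.*

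## 6 Concluding remarks

Theorems 1 and 3 settle the exponent of the best guarantee that a compact policy can have, assuming $\mathrm{PSPACE}\ne\mathrm{MA}$. SEPT can lose a factor $K$ by ignoring the value of information, but in the worst case no compact policy recovers a polynomial part of this loss. The reason is that a job may be informative and at the same time risky. Whether it can safely be started depends on what has been learned before, and these dependencies can encode an arbitrary interactive proof.

The randomness that remains given $\vartheta$ is essential. If the processing times are determined by $\vartheta$, an optimal policy is a decision tree with at most $K$ leaves. It is then compact, and deciding whether a given cost can be achieved is in NP.

Our lower bounds need a growing number of parameter values and jobs that carry information about one another. They do not apply to classes with independent gamma priors as in [14, 16, 17]. We leave open whether there is a polynomial-time approximation scheme for fixed $K$. We also do not know whether PSPACE-hardness persists for exponential processing times whose rates are determined by $\vartheta$ alone.
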